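\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\begin{document}

\title[Subsampling Uniformly in the Block Length]{Subsampling under Long Range Dependence: Almost Sure Consistency, Uniformly in the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For general statistics of long range dependent subordinated Gaussian processes, subsampling is known to be consistent in probability along one deterministic sequence of block lengths. We characterize the sets of block lengths over which it is consistent simultaneously, both in probability and almost surely. In particular, it is almost surely consistent for all statistics, uniformly over all large block lengths up to $k_n$, if and only if $k_n=o(n/\log n)$. This threshold does not depend on the strength of the memory, and below it the block length may be chosen from the data in an arbitrary way. We also find the exact order of the worst-case stochastic error for every set of block lengths, and we show that the contribution of long memory disappears for rank statistics of monotonically transformed Gaussian data.
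\end{abstract}

\maketitle

\section{Introduction}

\subsection{Long Range Dependence}

Let $(\xi_n)_{n\in\N}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and an even spectral density $f$, so that
\[
\gamma(k):=\Cov(\xi_1,\xi_{k+1})=\int_{-\pi}^{\pi}e^{\ii kx}f(x)\,dx .
\]
We observe the subordinated process $X_n=G(\xi_n)$, where $G:\R\to\R$ is measurable. The main case of interest is that $f(x)$ is of order $|x|^{D-1}$ near the origin for some $D\in(0,1)$. The variance of the mean of $\xi_1,\dots,\xi_n$ is then of order $n^{-D}$ instead of $n^{-1}$.

Inference for such data is complicated by the variety of possible limit laws. Even for partial sums, the limit depends on $D$ and on the Hermite rank of $G$, and it need not be normal; see Dobrushin and Major \cite{DM} and Taqqu \cite{Taqqu}. One therefore wants to estimate the distribution of a statistic directly from the data.

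\subsection{Subsampling}

Given a statistic $T_n=T_n(X_1,\dots,X_n)$ and a block length $l$, the subsampling estimator of Politis and Romano \cite{PR} for the distribution function $F_{T_n}$ is
\[
\hat F_{l,n}(t)=\frac1{n-l+1}\sum_{i=1}^{n-l+1}1_{\{T_l(X_i,\dots,X_{i+l-1})\le t\}} .
\]
For the mean of long range dependent data it was studied by Hall, Jing and Lahiri \cite{HJL}, Nordman and Lahiri \cite{NL}, Jach, McElroy and Politis \cite{JMP}, and Zhang, Ho, Wendler and Wu \cite{ZHWW}.

Betken and Wendler \cite{BW} proved that $\hat F_{l_n,n}-F_{T_n}\to0$ in probability for every $G$ and every statistic with a limit law, provided that $l_n\to\infty$ and $l_n=O(n^{(1+D)/2-\eps})$. Related results for shorter blocks are due to Bai, Taqqu and Zhang \cite{BTZ}. Bai and Taqqu \cite{BT} reached all $l_n=o(n)$ when $f$ is the product of $|1-e^{\ii x}|^{D-1}$ and a sufficiently regular positive function. These proofs bound the variance of $\hat F_{l,n}(t)$ by means of the maximal correlation between two blocks.

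A variance bound of this kind gives convergence in probability for a block length that is fixed in advance. In practice one tries many block lengths and selects one after looking at the results, for example by the rule of G\"otze and Ra\v{c}kauskas \cite{GR} and Bickel and Sakov \cite{BS}, which is suggested in \cite{BW}. To justify this, one needs convergence uniformly in $l$. Politis, Romano and Wolf \cite{PRW} proved such results for independent and for strongly mixing data. In the independent case, Hoeffding's inequality and a union bound cover all block lengths up to $o(n/\log n)$.

Under long range dependence this argument breaks down. Already for the sample mean, an error of size $\eps$ has probability at least of order $\exp(-C\eps^2(n/l)^D)$; see Lemma \ref{lem:mean} below. So no union bound over all block lengths can go beyond $n/(\log n)^{1/D}$.

We will show that the true threshold is nevertheless $n/\log n$, for every $D$, and that below it the convergence is almost sure. More generally, we give necessary and sufficient conditions for arbitrary sets of block lengths. The reason behind these results is that the error splits into two parts (Lemma \ref{lem:key}). One part concentrates as well as it would for independent data. The other carries the long memory, and is bounded by a single random variable which serves for all statistics and all block lengths of the same order of magnitude. This is similar in spirit to the reduction principle of Dehling and Taqqu \cite{DT} for the empirical process, but here the dimension of the blocks grows and the statistic is arbitrary.

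Section \ref{sec:main} contains the theorems and Section \ref{sec:appl} their applications. The proofs are in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

\subsection{Statement of the Theorems}

As in \cite{BW}, the statistics only have to be measurable and to have a limit law.

\begin{Assumption}\label{A1}
$T_n\Rightarrow T$ for a random variable $T$ with distribution function $F_T$.
\end{Assumption}

Our condition on the Gaussian process only concerns the size of $f$. It requires no smoothness of $f$ and no asymptotic form of the covariances.

\begin{Assumption}\label{A2}
The spectral density is positive and finite on $(0,\pi]$, and there are $K\ge1$ and $\beta\in(0,1]$ such that
\[
K^{-1}f(y)\le f(x)\le K(y/x)^{1-\beta}f(y)\qquad\text{for }0<x\le y\le\pi .
\]
\end{Assumption}

From now on, $c$ and $C$ are positive constants which depend only on $K$ and $\beta$, and $a\asymp b$ means $cb\le a\le Cb$. We measure the strength of the memory by
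\[
\delta_{l,n}:=\frac{v(n)}{v(l)},\qquad\text{where } v(n):=\frac{f(1/n)}n .
\]
We will see that $v(n)\asymp\Var(n^{-1}\sum_{i=1}^n\xi_i)$. If $f(x)\asymp|x|^{D-1}$, then $\delta_{l,n}\asymp(l/n)^D$. In general, Assumption \ref{A2} gives
\begin{equation}\label{eq:delta}
K^{-1}\,l/n\le\delta_{l,n}\le K(l/n)^\beta\qquad\text{for } l\le n .
\end{equation}

Instead of one block length, we consider a set of candidates.

\begin{Assumption}\label{A3}
For $n\ge2$, $\cL_n$ is a non-empty subset of $\{1,\dots,\lfloor n/2\rfloor\}$, and $\min\cL_n\to\infty$.
\end{Assumption}

We call subsampling \emph{weakly consistent over $(\cL_n)$} if
\[
\max_{l\in\cL_n}\big|\hat F_{l,n}(t)-F_{T_n}(t)\big|\longrightarrow0
\]
in probability at every continuity point $t$ of $F_T$, and if the same holds for the supremum over $t\in\R$ when $F_T$ is continuous. If the convergence is almost sure, we call it \emph{strongly consistent over $(\cL_n)$}. The phrase \emph{for all statistics} means for all measurable $G$ and all $(T_n)$ satisfying Assumption \ref{A1}. Put
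\[
n(l):=\inf\{n:\ l\in\cL_n\},\qquad
\delta^*_m:=\max\{\delta_{l,n}:\ 2^{m-1}<n\le2^m,\ l\in\cL_n\},
\]
with $\inf\emptyset=\infty$. Thus $n(l)$ is the first sample size at which $l$ is a candidate.

\begin{Thm}\label{thm:main}
Let Assumptions \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item[(a)] Subsampling is weakly consistent over $(\cL_n)$ for all statistics if and only if
\begin{equation}\label{eq:W}
\lim_{n\to\infty}\sum_{l\in\cL_n}e^{-\eps n/l}=0\qquad\text{for every }\eps>0 .
\end{equation}
\item[(b)] Subsampling is strongly consistent over $(\cL_n)$ for all statistics if and only if both of the following conditions hold:
\begin{align}
\sum_{l=1}^\infty e^{-\eps n(l)/l}&<\infty\qquad\text{for every }\eps>0,\label{eq:S1}\\
\sum_{m=1}^\infty e^{-\eps/\delta^*_m}&<\infty\qquad\text{for every }\eps>0.\label{eq:S2}
\end{align}
\end{enumerate}
\end{Thm}

For $\cL_n=\{l_n\}$, condition \eqref{eq:W} is $l_n=o(n)$, and we recover the consistency result of \cite{BT}. The memory of the process appears only in \eqref{eq:S2}. For a full range of block lengths it plays no role.

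\begin{Cor}\label{cor:range}
Let Assumption \ref{A2} hold and let $\cL_n=\{j_n,j_n+1,\dots,k_n\}$, where $j_n\to\infty$ and $2j_n\le k_n\le n/2$ for large $n$. Then weak consistency for all statistics and strong consistency for all statistics are both equivalent to
\[
k_n=o(n/\log n).
\]
\end{Cor}

Next we turn to rates. The bias $F_{T_l}-F_{T_n}$ is deterministic and can tend to zero arbitrarily slowly under Assumption \ref{A1}. So we study the stochastic error
\[
R_{l,n}:=\sup_{t\in\R}\big|\hat F_{l,n}(t)-F_{T_l}(t)\big| ,
\]
for which Assumption \ref{A1} is not needed.

\begin{Thm}\label{thm:rate}
Let Assumption \ref{A2} hold.
\begin{enumerate}
\item[(a)] For all integers $n/2\ge l_1>l_2>\dots>l_J\ge1$,
\[
\sup_{G,(T_l)}\E\max_{j\le J}R_{l_j,n}\asymp
\min\Big\{1,\ \sqrt{\delta_{l_1,n}}+\max_{j\le J}\sqrt{\frac{l_j\log j}{n}}\Big\},
\]
where the supremum is over all measurable $G$ and $T_l$.
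\item[(b)] For all measurable $G$ and $T_l$, almost surely for all sufficiently large $n$,
\[
R_{l,n}\le C\Big(\sqrt{\delta_{l,n}\log\log n}+\sqrt{\frac{l\log l}{n}}\Big)
\qquad\text{for all }1\le l\le n/2 .
\]
\end{enumerate}
\end{Thm}

For an important class of statistics, the cost of long memory vanishes altogether.

\begin{Thm}\label{thm:inv}
Let Assumption \ref{A2} hold, and suppose that for all $l$ and $z\in\R^l$ the value $T_l(G(z_1+u),\dots,G(z_l+u))$ does not depend on $u\in\R$. Then the upper bounds of Theorem \ref{thm:rate} hold with $l/n$ in place of $\delta_{l,n}$. Under Assumptions \ref{A1} and \ref{A3}, condition \eqref{eq:S1} alone implies strong consistency over $(\cL_n)$.
\end{Thm}

\subsection{Examples for our Assumptions}

\begin{Exa}[Fractional Gaussian noise and FARIMA processes]
If $f(x)/|x|^{D-1}$ is bounded away from $0$ and $\infty$ for some $D\in(0,1]$, then Assumption \ref{A2} holds with $\beta=D$. This covers independent data and all spectral densities in \cite[Theorem 3.3]{BT}. In particular, it covers long range dependent fractional Gaussian noise and FARIMA processes whose polynomials have no roots on the unit circle.
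\end{Exa}

\begin{Exa}[Slowly varying factors]\label{exa:sv}
Let $f(x)=|x|^{D-1}L_f(|x|)$, where $L_f$ is slowly varying at the origin and bounded away from $0$ and $\infty$ on compact subsets of $(0,\pi]$. If $D\in(0,1)$, Potter's bounds \cite[Theorem 1.5.6]{BGT} give Assumption \ref{A2} for every $\beta\in(0,D)$.

For $D=1$ they give the right-hand inequality of Assumption \ref{A2}, and they show that $f(1/n)$ has the same order as
\[
\frac1n\int_{-\pi}^\pi\frac{\sin^2(nx/2)}{\sin^2(x/2)}f(x)\,dx=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma(k).
\]
Suppose, as in \cite{BW}, that $\inf f>0$ and $\gamma(k)\ge0$ for large $k$. The last expression is then the sum of a non-decreasing and a bounded sequence, and the left-hand inequality follows.
\end{Exa}

So Assumption \ref{A2} covers every process in \cite{BW} whose spectral density is bounded away from the origin, that is, on each interval $[x_0,\pi]$ with $x_0>0$. This boundedness is not explicitly required in \cite{BW}. In Appendix \ref{app} we show that, for the block lengths admitted there, strong and uniform consistency also hold without it.

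\begin{Exa}[One block length]
Let $\cL_n=\{\lfloor n/\log n\rfloor\}$ for large $n$. Then \eqref{eq:W} holds. But $n(l)\sim l\log l$, so \eqref{eq:S1} fails for $\eps<1$. Hence convergence in probability cannot be replaced by almost sure convergence under the condition $l_n=o(n)$ alone.
\end{Exa}

\begin{Exa}[Geometric grids]\label{exa:grid}
If $\cL_n$ consists of powers of two, then \eqref{eq:W} is equivalent to $\max\cL_n=o(n)$. Now let $f(x)\asymp|x|^{D-1}$, and for large $n$ let $\cL_n$ consist of all powers of two between $\log n$ and $n/(\log\log n)^a$, where $a>0$. Then $n(2^k)/2^k$ is of order $(\log k)^a$ and $\delta_m^*$ is of order $(\log m)^{-aD}$. So \eqref{eq:S1} is equivalent to $a>1$, while strong consistency for all statistics is equivalent to $a>1/D$. Thus \eqref{eq:S2} cannot be dropped from Theorem \ref{thm:main}.
\end{Exa}

\section{Applications}\label{sec:appl}

\subsection{Data-Driven Block Lengths}

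Let $\hat l_n$ be any random block length with values in $\cL_n$, and let Assumptions \ref{A1}--\ref{A3} hold with a continuous $F_T$. Under \eqref{eq:W},
\[
\sup_{t\in\R}\big|\hat F_{\hat l_n,n}(t)-F_{T_n}(t)\big|\longrightarrow0
\]
in probability, and under \eqref{eq:S1} and \eqref{eq:S2} almost surely. The $p$-value $1-\hat F_{\hat l_n,n}(T_n)$ therefore equals $1-F_T(T_n)+o_P(1)$ and is asymptotically uniform.

No property of the selection rule is used. The test keeps its asymptotic level even if one reports the smallest $p$-value over all block lengths between $j_n\to\infty$ and $k_n=o(n/\log n)$. For a search along a geometric grid, as in \cite{BS}, condition \eqref{eq:W} holds as soon as the largest candidate is $o(n)$.

\subsection{Rank-Based Change-Point Tests}

The self-normalized Wilcoxon change-point statistic of Betken \cite{Betken}, to which subsampling is applied in \cite{BW}, depends only on the ranks of the observations. If $G$ is strictly monotone, the ranks do not change when a constant is added to all $\xi_i$. So Theorem \ref{thm:inv} applies under the hypothesis of no change, and it gives
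\[
\E R_{l,n}\le C\sqrt{l/n}
\]
for every strength of the memory. The same holds for every other rank statistic. In comparison, for the standardized sample mean and $f(x)\asymp|x|^{D-1}$, this error is of order $(l/n)^{D/2}$.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

Assumption \ref{A2} is in force throughout this section. We write $\|\cdot\|_q$ for the $L_q$-norm of a random variable, always with $q\ge1$, and $|\cdot|$ for the Euclidean norm. Integrals without limits are over $[-\pi,\pi]$. Note that
\begin{equation}\label{eq:int}
\int_0^{ay}f(x)\,dx\le\frac K\beta\,a^\beta\,y f(y)\qquad\text{for }0<a\le1,\ 0<y\le\pi .
\end{equation}

We use two standard facts on a centered Gaussian vector $Z$; see Pisier \cite[Chapter 2]{Pisier}. The first is the Maurey--Pisier inequality. If $H_1,\dots,H_M$ are smooth with bounded gradients and $Z'$ is an independent copy of $Z$, then
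\begin{equation}\label{eq:MP}
\Big\|\max_j|H_j(Z)-\E H_j(Z)|\Big\|_q\le\frac\pi2\Big\|\max_j|\langle\nabla H_j(Z),Z'\rangle|\Big\|_q .
\end{equation}
The second is Gaussian concentration. If $H$ has Lipschitz constant $s$ and the covariance matrix of $Z$ has operator norm at most $\Lambda$, then
\begin{equation}\label{eq:conc}
\|H(Z)-\E H(Z)\|_q\le Cs\sqrt{q\Lambda}.
\end{equation}

Let $\cP_l$ be the space of trigonometric polynomials $p(x)=\sum_{j=1}^la_je^{\ii jx}$ with complex coefficients. Let
\[
\kappa_l(x)=\frac1{2\pi l}\Big|\sum_{j=1}^le^{\ii jx}\Big|^2,\qquad g_l=f*\kappa_l
\]
be the Fej\'er kernel and the Fej\'er mean of $f$. Recall that $\int\kappa_l=1$, that $\kappa_l(x)\le C\min\{l,1/|x|\}$ on $[-\pi,\pi]$, and that $\kappa_l(x)\ge cl$ for $|x|\le1/l$.

Estimates like those in our first lemma are familiar in approximation theory, see Mastroianni and Totik \cite{MT}. At $x=0$, part (c) corresponds to the bound of Adenstedt \cite{Adenstedt} used in \cite{BW}.

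\begin{Lem}\label{lem:fejer}
For all $l\in\N$ and $p\in\cP_l$:
\begin{enumerate}
\item[(a)] $g_l(x)\asymp f(\max\{|x|,1/l\})$ on $[-\pi,\pi]$. In particular, $g_l\le Cf$ and $\Var(l^{-1}\sum_{i=1}^l\xi_i)=2\pi g_l(0)/l\asymp v(l)$.
\item[(b)] $\int|p|^2f\le2\int|p|^2g_l\le Cf(1/l)\int|p|^2$.
\item[(c)] $|p(x)|^2\le C_1v(l)^{-1}\int|p|^2f$ for $|x|\le1/l$, where $C_1=C_1(K)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $x\in[0,\pi]$ and $u=\max\{x,1/l\}$. For $y\in(u-1/l,u]$ we have $f(y)\ge f(u)/K$ and $\kappa_l(x-y)\ge cl$. Hence $g_l(x)\ge cf(u)$. For $|y|\ge u/2$ we have $f(y)\le Cf(u)$. For $|y|<u/2$ we have $\kappa_l(x-y)\le C/u$, and by \eqref{eq:int} the integral of $f$ over this set is at most $Cuf(u)$. This proves (a).

The polynomial $\tilde p(y)=p(y)\sum_{j=1}^le^{\ii jy}$ has fewer than $2l$ non-zero coefficients. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
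l^2|p(0)|^2=|\tilde p(0)|^2\le\frac{2l}{2\pi}\int|\tilde p|^2=2l^2\int|p|^2\kappa_l .
\]
As $\cP_l$ is invariant under translations, it follows that for every $x$
\begin{equation}\label{eq:point}
|p(x)|^2\le2\int|p(y)|^2\kappa_l(x-y)\,dy .
\end{equation}
Integration against $f$, together with (a), gives (b). If $|x|\le1/l$, then
\[
\kappa_l(x-y)\le\frac{Cl}{\max\{1,l|y|\}}\le CKl\,\frac{f(y)}{f(1/l)},
\]
so (c) also follows from \eqref{eq:point}.
\end{proof}

In the next three lemmas we fix integers $1\le b\le n$. Choose $c_0>0$ and $a\in(0,1]$, depending only on $K$ and $\beta$, such that $c_0g_b\le f$ and $2C_1Ka^\beta/\beta\le1/2$. After extending the probability space, we can write
\[
\xi=\eta+\zeta+\omega
\]
with independent, centered, stationary Gaussian sequences whose spectral densities are
\[
f_\eta=c_0g_b,\qquad f_\zeta=(f-c_0g_b)1_{\{|x|>a/b\}},\qquad f_\omega=(f-c_0g_b)1_{\{|x|\le a/b\}} .
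\]
One extension serves for all $b$, since the decompositions can be taken conditionally independent given $\xi$.

For a sequence $\chi$, let $\chi^{(i)}=(\chi_i,\dots,\chi_{i+b-1})$. Let $\Sigma$ and $\Gamma$ be the covariance matrices of $\xi^{(1)}$ and $\eta^{(1)}$. They are invertible, and by Lemma \ref{lem:fejer}(b)
\begin{equation}\label{eq:Gamma}
\tfrac12c_0\Sigma\le\Gamma\le\Sigma .
\end{equation}
The covariance function of $\eta$ is $c_0(1-|k|/b)_+\gamma(k)$. So the blocks $\eta^{(i)}$ with $i$ in one residue class modulo $2b$ are independent.

\begin{Lem}\label{lem:var}
Let $u_1,\dots,u_n\in\R^b$. Put $U=\sum_{i=1}^n|\Gamma^{1/2}u_i|^2$ and $V(\chi)=\Var\big(\sum_{i=1}^n\langle u_i,\chi^{(i)}\rangle\big)$. Then
\begin{enumerate}
\item[(a)] $V(\zeta)\le CbU$,
\item[(b)] $V(\omega)\le Cn\delta_{b,n}U$,
\item[(c)] $V(\omega)\le CbU$ if the coordinates of each $u_i$ sum to zero.
\end{enumerate}
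\end{Lem}

\begin{proof}
Let $p_i\in\cP_b$ have the coefficient vector $u_i$, and let $p(x)=\sum_ie^{\ii(i-1)x}p_i(x)$. Then $p\in\cP_{2n}$ and $V(\chi)=\int|p|^2f_\chi$. Splitting the sum over $i$ into residue classes modulo $2b$, we get
\[
c_0\int|p|^2g_b=V(\eta)\le2bU .
\]
Lemma \ref{lem:fejer}(a) and Assumption \ref{A2} give $f_\zeta\le Cg_b$, which proves (a). They also give $g_{2n}\le Cg_b\,f(1/n)/f(1/b)$. By Lemma \ref{lem:fejer}(b),
\[
V(\omega)\le\int|p|^2f\le2\int|p|^2g_{2n}\le C\frac{f(1/n)}{f(1/b)}\,bU=Cn\delta_{b,n}U .
\]

In case (c) we can write $p_i(x)=(1-e^{\ii x})\tilde p_i(x)$ with $\tilde p_i\in\cP_b$. We have $x^2f_\omega(x)\le Kb^{-2}f(1/b)$, and each frequency occurs in at most $b$ of the polynomials $e^{\ii(i-1)x}\tilde p_i(x)$. Hence
\[
V(\omega)\le Kb^{-2}f(1/b)\cdot b\sum_{i=1}^n\int|\tilde p_i|^2 .
\]
Since $\sup|\tilde p_i|^2\le\frac b{2\pi}\int|\tilde p_i|^2$, at least half of $\int|\tilde p_i|^2$ comes from the set $\{|x|>1/b\}$. On this set, $|1-e^{\ii x}|^2f(x)\ge cb^{-2}f(1/b)$. Therefore
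\[
b^{-2}f(1/b)\int|\tilde p_i|^2\le C\int|p_i|^2f=C|\Sigma^{1/2}u_i|^2 ,
\]
and (c) follows from \eqref{eq:Gamma}.
\end{proof}

Let $\mu=N(0,\Sigma)$, and let $\mu_i$ be the conditional distribution of $\xi^{(i)}$ given $\omega$. So $\mu_i=N(\omega^{(i)},\Sigma')$, where $\Sigma'$ is the covariance matrix of $\eta^{(1)}+\zeta^{(1)}$ and $\Gamma\le\Sigma'\le\Sigma$. For a signed measure $\nu$ we put $\|\nu\|_{TV}=\sup_B|\nu(B)|$. The random variable which carries the long memory is
\[
\Delta_{b,n}:=\frac1n\max_{k\le n}\Big\|\sum_{i=1}^k(\mu_i-\mu)\Big\|_{TV}.
\]
It involves neither $G$ nor the statistic. It measures the error of a Gaussian-smoothed empirical measure. For independent samples such errors were bounded, in total variation and $\chi^2$-divergence, by Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP}. We need a bound for dependent samples with a constant that is free of the dimension $b$.

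\begin{Lem}\label{lem:tv}
$\|\Delta_{b,n}\|_q\le C\sqrt{q\,\delta_{b,n}}$.
\end{Lem}

\begin{proof}
Put $\Lambda=n\delta_{b,n}$ and $w_i=\Sigma^{-1/2}\omega^{(i)}$. With $e(x)=(e^{\ii jx})_{j=1}^b$ we have
\[
r(i-i'):=\E\langle w_i,w_{i'}\rangle=\int e^{\ii(i-i')x}\,|\Sigma^{-1/2}e(x)|^2f_\omega(x)\,dx .
\]
Now $|\Sigma^{-1/2}e(x)|^2$ is the supremum of $|p(x)|^2/\int|p|^2f$ over $0\ne p\in\cP_b$. By Lemma \ref{lem:fejer}(c), it is at most $C_1/v(b)$ on the support of $f_\omega$. So \eqref{eq:int} and the choice of $a$ give $r(0)\le1/2$. By Lemma \ref{lem:fejer}(b), the matrix $(r(i-i'))_{i,i'\le n}$ has operator norm at most $Cf(1/n)/v(b)=C\Lambda$. By the Schur product theorem, its $m$-th entrywise power has norm at most $C\Lambda r(0)^{m-1}$. Thus
\begin{equation}\label{eq:schur}
\sum_{i,i'\in I}r(i-i')^m\le C\Lambda|I|\,2^{1-m}\qquad\text{for }I\subset\{1,\dots,n\},\ m\ge1 .
\end{equation}

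Put $W_I=\|\sum_{i\in I}(\mu_i-\mu)\|_{TV}$. We first bound its mean. Since $\Sigma'\le\Sigma$, the function $\psi=\sum_{i\in I}(d\mu_i/d\mu-1)$ lies in $L_2(\mu)$. It has mean zero, and $W_I\le\|\psi\|_{L_2(\mu)}$. We expand $\psi$ in Hermite polynomials of the standardized coordinates, and we denote Wick products by colons. For $y_i=\Sigma^{-1/2}\xi^{(i)}$ we have $\E[y_i\mid\omega]=w_i$, and so
\[
\E\big[{:}y_{i,j_1}\cdots y_{i,j_m}{:}\mid\omega\big]={:}w_{i,j_1}\cdots w_{i,j_m}{:}
\]
by Janson \cite[Theorem 4.9]{Janson}. Parseval's identity therefore reads
\[
\|\psi\|^2_{L_2(\mu)}=\sum_{m=1}^\infty\frac1{m!}\sum_{j_1,\dots,j_m=1}^b\Big(\sum_{i\in I}{:}w_{i,j_1}\cdots w_{i,j_m}{:}\Big)^2 .
\]
The second moment of the inner sum is $m!$ times the squared norm of the symmetrization of the tensor $\sum_{i\in I}w_{i,j_1}\otimes\dots\otimes w_{i,j_m}$. Symmetrization does not increase the norm, so this moment is at most
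\[
m!\sum_{i,i'\in I}\prod_{s=1}^m\E[w_{i,j_s}w_{i',j_s}] .
\]
We sum over $j_1,\dots,j_m$ and use \eqref{eq:schur} to obtain
\[
\E W_I^2\le\sum_{m=1}^\infty\sum_{i,i'\in I}r(i-i')^m\le C\Lambda|I| .
\]

Next we bound the higher moments. The total variation distance between $N(z,\Sigma')$ and $N(z',\Sigma')$ is at most $|\Sigma'^{-1/2}(z-z')|\le C|\Sigma^{-1/2}(z-z')|$. So $W_I$ is a function of $(w_1,\dots,w_n)$ with Lipschitz constant $C\sqrt{|I|}$. By Lemma \ref{lem:var}(b) and \eqref{eq:Gamma}, the covariance matrix of this vector has norm at most $C\Lambda$. Hence \eqref{eq:conc} gives
\[
\|W_I\|_q\le C\sqrt{q\Lambda|I|}.
\]

Finally, every set $\{1,\dots,k\}$ is a disjoint union of dyadic intervals $\{j2^s+1,\dots,(j+1)2^s\}$ of different lengths. At most $n2^{-s}$ dyadic intervals of length $2^s$ are contained in $\{1,\dots,n\}$. For any $M$ random variables we have $\|\max_j|Y_j|\|_q\le e\max_j\|Y_j\|_{q+\log M}$. Consequently,
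\[
n\|\Delta_{b,n}\|_q\le C\sum_{s\ge0:\ 2^s\le n}\sqrt{\big(q+\log(n2^{-s})\big)\Lambda2^s}\le C\sqrt{q\Lambda n}. \qedhere
\]
\end{proof}

We can now prove the inequality on which all our upper bounds rest.

\begin{Lem}\label{lem:key}
For every measurable $\tau:\R^b\to\R$ there is a random variable $Y_\tau\ge0$ such that $\|Y_\tau\|_q\le C\sqrt{qb/n}$ for all $q\ge1$ and
\[
\frac1n\max_{k\le n}\sup_{t\in\R}\Big|\sum_{i=1}^k\Big(1_{\{\tau(\xi^{(i)})\le t\}}-\mu(\tau\le t)\Big)\Big|\le\Delta_{b,n}+Y_\tau .
\]
If $\tau$ is invariant under adding a common constant to all coordinates, then $\Delta_{b,n}$ can be omitted.
\end{Lem}

\begin{proof}
By right-continuity we may restrict $t$ to the rationals. Let $\cA$ be the class of sets $A=\{1,\dots,k\}\times\{\tau\le t\}$ with $0\le k\le n$ and $t$ rational. Let $A_i=\{z:(i,z)\in A\}$, and for $B\subset\R^b$ put $\Psi_B(z)=P(\eta^{(1)}+z\in B)$. The sum in the lemma equals $S_1(A)+S_2(A)+S_3(A)$, where
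\begin{align*}
S_1(A)&=\sum_{i=1}^n\big(1_{A_i}(\xi^{(i)})-\Psi_{A_i}(\zeta^{(i)}+\omega^{(i)})\big),\\
S_2(A)&=\sum_{i=1}^n\big(\Psi_{A_i}(\zeta^{(i)}+\omega^{(i)})-\mu_i(A_i)\big),\qquad
S_3(A)=\sum_{i=1}^n(\mu_i-\mu)(A_i).
\end{align*}
Clearly $|S_3(A)|\le n\Delta_{b,n}$. It remains to show that $\|\sup_A|S_j(A)|\|_q\le C\sqrt{qbn}$ for $j=1,2$. By monotone convergence we may assume that $t$ ranges over a finite set.

For a probability measure $Q$ on $\{1,\dots,n\}\times\R^b$, let $d_Q(A,A')=Q(A\triangle A')^{1/2}$. Both factors of $A$ range over totally ordered families of sets. So for $\eps\le1$, the class $\cA$ can be covered by $C\eps^{-4}$ balls of $d_Q$-radius $\eps$, whatever $Q$ is. Dudley's chaining bound \cite[Corollary 2.2.5]{VW} thus yields the following. If a process $(Z_A)_{A\in\cA}$ satisfies $Z_\emptyset=0$ and $\|Z_A-Z_{A'}\|_q\le s\sqrt q\,d_Q(A,A')$ for all $q\ge1$, then
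\begin{equation}\label{eq:dudley}
\Big\|\max_A|Z_A|\Big\|_q\le Cs\sqrt q .
\end{equation}

To bound $S_1$, we condition on $\zeta$ and $\omega$ and split $\{1,\dots,n\}$ into residue classes $I$ modulo $2b$. Each class has at most $n/b$ elements, and its summands are independent and centered. By symmetrization \cite[Lemma 2.3.6]{VW} we may replace them, at the cost of a factor $2$, by $\epsilon_i1_{A_i}(\xi^{(i)})$ with independent random signs $\epsilon_i$. Given $\xi$, we can apply \eqref{eq:dudley} with $s=C\sqrt{|I|}$ and with $Q$ the empirical measure of the points $(i,\xi^{(i)})$, $i\in I$. Summation over the classes gives
\[
\Big\|\max_A|S_1(A)|\Big\|_q\le2b\cdot C\sqrt{qn/b}\le C\sqrt{qbn}.
\]

To bound $S_2$, we condition on $\omega$. Then $S_2(A)$ is a centered, smooth function of $\zeta$ with bounded gradient. By \eqref{eq:MP} it suffices to consider
\[
Z_A=\sum_{i=1}^n\big\langle\nabla\Psi_{A_i}(z_i),\zeta'^{(i)}\big\rangle,\qquad z_i=\zeta^{(i)}+\omega^{(i)},
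\]
where $\zeta'$ is an independent copy of $\zeta$. We condition on the $z_i$, so that $(Z_A)$ is a centered Gaussian process. Differentiation of the normal density gives
\[
\Gamma^{1/2}\nabla\Psi_B(z)=\E\big[1_B(\eta^{(1)}+z)\,\Gamma^{-1/2}\eta^{(1)}\big].
\]
The coordinates of $\Gamma^{-1/2}\eta^{(1)}$ are orthonormal. So by Bessel's inequality,
\[
\big|\Gamma^{1/2}\big(\nabla\Psi_B(z)-\nabla\Psi_{B'}(z)\big)\big|^2\le\Psi_{B\triangle B'}(z).
\]
Define a probability measure by $Q(A)=n^{-1}\sum_{i=1}^n\Psi_{A_i}(z_i)$. Lemma \ref{lem:var}(a) shows that
\[
\Var(Z_A-Z_{A'})\le Cbn\,Q(A\triangle A').
\]
Hence \eqref{eq:dudley} holds with $s=C\sqrt{bn}$, which is the required bound.

If $\tau$ has the stated invariance, then so has every $\Psi_{A_i}$, and the coordinates of $\nabla\Psi_{A_i}$ sum to zero. In this case we apply the argument for $S_2$ to $S_2+S_3$, with $\zeta+\omega$ in place of $\zeta$ and without conditioning on $\omega$. The variance bound now follows from parts (a) and (c) of Lemma \ref{lem:var}.
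\end{proof}

The last two lemmas provide the statistics for the lower bounds. Let $d_k(x)=\lfloor2^kx\rfloor\bmod2$ be the $k$-th binary digit of $x$, and define
\[
U_l(x)=\sum_{j=1}^\infty2^{-j}d_{2^l(2j-1)}(x),\qquad l\in\N .
\]
The functions $U_l$ use disjoint sets of digits, and $U_l$ only uses digits $d_k$ with $k>l$.

\begin{Lem}\label{lem:digits}
The total variation distance between the law of the array $(U_l(\xi_i):\ l\ge m,\ 1\le i\le l^2)$ and the law of an array of independent uniform variables on $[0,1]$ tends to zero as $m\to\infty$.
\end{Lem}

\begin{proof}
Since $\inf f>0$, we can write $\xi$ as the sum of a non-degenerate Gaussian white noise and an independent sequence. We condition on the latter. Then the $\xi_i$ are independent, and the density of $2^k\xi_i$ has variation $O(2^{-k})$. So the density of the fractional part of $2^k\xi_i$ differs from $1$ by $O(2^{-k})$, uniformly in $i$ and in the condition.

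Let $k_i=\max\{m,\lceil\sqrt i\,\rceil\}$. The variables $U_l(\xi_i)$, $l\ge k_i$, are functions of the fractional part of $2^{k_i}\xi_i$. They would be independent and uniform if this fractional part were uniform. So the distance in question is $O(\sum_i2^{-k_i})$, which tends to zero.
\end{proof}

\begin{Lem}\label{lem:mean}
Let $G(x)=x$ and $T_l(x_1,\dots,x_l)=\sum_{i=1}^lx_i/\Var(\sum_{i=1}^l\xi_i)^{1/2}$, so that $F_{T_l}=\Phi$ is the standard normal distribution function. For $l\le n/2$ and $N=n-l+1$ put
\[
M_i=T_l(\xi_i,\dots,\xi_{i+l-1}),\quad \bar M=\frac1N\sum_{i=1}^NM_i,\quad\sigma_{l,n}^2=\Var\bar M,\quad Z_{l,n}=\frac{\bar M}{\sigma_{l,n}} .
\]
\begin{enumerate}
\item[(a)] $\sigma_{l,n}^2\asymp\delta_{l,n}$, and $|\Cov(Z_{l,n},Z_{l',n'})|\le C(n/n')^{\beta/4}$ for $n\le n'$ and $l'\le n'/2$.
\item[(b)] $\E R_{l,n}\ge c\sqrt{\delta_{l,n}}$.
\item[(c)] There is $\theta_0=\theta_0(K,\beta)>0$ such that for $0<\theta\le\theta_0$ and $0\le z-\theta/\sigma_{l,n}\le1$,
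\[
P\big(R_{l,n}<\theta/8\mid Z_{l,n}=z\big)\le C\sigma_{l,n}^2/\theta^2 .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
The average of the $N$ block means is a linear filter of $\xi$. Its transfer function $\phi_{l,n}$ satisfies $|\phi_{l,n}|^2=(2\pi\kappa_N/N)(2\pi\kappa_l/l)$. So $|\phi_{l,n}(x)|\le\min\{1,C/(n|x|)\}$, and $|\phi_{l,n}(x)|\ge c$ for $|x|\le1/n$. It follows that $\int|\phi_{l,n}|^2f\ge cv(n)$. Using \eqref{eq:int} for $|x|\le1/n'$ and $f(x)\le Kf(1/n')$ for $|x|>1/n'$, we also get
\[
\int|\phi_{l,n}\phi_{l',n'}|f\le Cv(n')\big(1+\log(n'/n)\big).
\]
In particular $\int|\phi_{l,n}|^2f\asymp v(n)$, and so $\sigma^2_{l,n}\asymp v(n)/v(l)$. The covariance in (a) is bounded by $C\sqrt{\delta_{n,n'}}\,(1+\log(n'/n))$, and \eqref{eq:delta} completes the proof of (a).

We now drop the indices of $\sigma$ and $Z$. Let $h=\Phi-1/2$ and $H(y)=N^{-1}\sum_{i=1}^Nh(y_i)$. Integration by parts shows that $|H(M)|\le R_{l,n}$. The sequence $(M_i)$ has a spectral density bounded by $Cf/v(l)$. By Lemma \ref{lem:fejer}(b), the covariance matrix of $M=(M_1,\dots,M_N)$ has norm at most $Cf(1/n)/v(l)\le CN\sigma^2$. Since $H$ has Lipschitz constant at most $N^{-1/2}$, \eqref{eq:conc} gives
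\begin{equation}\label{eq:H}
\|H(M+y)-\E H(M+y)\|_4\le C\sigma\qquad\text{for all }y\in\R^N .
\end{equation}
The vector $\rho=\E[MZ]$ satisfies $\sum_i\rho_i=N\sigma$ and $|\rho|^2\le CN\sigma^2$.

By Gaussian integration by parts, $\E[H(M)Z]=\sigma\E h'(M_1)=\sigma/(2\sqrt\pi)$. So $\|H(M)\|_2\ge c\sigma$. As $\E H(M)=0$, \eqref{eq:H} gives $\|H(M)\|_4\le C\sigma$. H\"older's inequality yields $\|H(M)\|_1\ge c\sigma$, which proves (b).

Given $Z=z$, the vector $M$ has the same law as $M+(z-Z)\rho$ has unconditionally. With $t=\theta/\sigma$ and $z\in[t,t+1]$,
\[
\big|H(M+(z-Z)\rho)-H(M+t\rho)\big|\le C\sigma(1+|Z|).
\]
By Taylor's formula, if $\theta_0$ is small enough,
\[
\E H(M+t\rho)=\frac1N\sum_{i=1}^Nh\Big(\frac{t\rho_i}{\sqrt2}\Big)\ge\frac\theta{2\sqrt\pi}-C\theta^2\ge\frac\theta4 .
\]
Part (c) now follows from \eqref{eq:H} and Chebyshev's inequality.
\end{proof}

\subsection{Proofs of the Main Results}

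We first translate Lemma \ref{lem:key} into a bound for the subsampling estimator. For $l\le n/2$, let $b(l)$ be the power of two with $l\le b(l)<2l$, and put
\[
R^*_{l,n}=\max\big\{R_{l,n'}:\ \max\{n/2,2l\}\le n'\le n\big\}.
\]
For these $n'$ we have $n'-l+1\ge n/4$. We apply Lemma \ref{lem:key} with $b=b(l)$ and $\tau(z)=T_l(G(z_1),\dots,G(z_l))$, and we write $Y_{l,n}$ for $Y_\tau$. This gives
\begin{equation}\label{eq:split}
R^*_{l,n}\le4\Delta_{b(l),n}+4Y_{l,n}.
\end{equation}
By Markov's inequality, for all $q\ge1$,
\begin{equation}\label{eq:tails}
P\big(\Delta_{b,n}>C\sqrt{q\delta_{b,n}}\big)\le e^{-q},\qquad P\big(Y_{l,n}>C\sqrt{ql/n}\big)\le e^{-q}.
\end{equation}
Let $\cL\subset\{1,\dots,\lfloor n/2\rfloor\}$ have the largest element $L$. By \eqref{eq:delta},
\begin{equation}\label{eq:geom}
\delta_{b,n}\le C(b/L)^\beta\delta_{L,n}\qquad\text{for }b<2L .
\end{equation}
We take a union bound over the powers of two $b<2L$ for the first term in \eqref{eq:split}, and over $l\in\cL$ for the second. For every $\eps>0$ we obtain
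\begin{equation}\label{eq:master}
P\Big(\max_{l\in\cL}R^*_{l,n}>\eps\Big)\le Ce^{-c\eps^2/\delta_{L,n}}+C\sum_{l\in\cL}e^{-c\eps^2n/l}.
\end{equation}
Here we used that $\min\{1,\sum_{j\ge0}\exp(-2^{j\beta}x)\}\le Ce^{-x}$ for $x>0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Sufficiency.} By Assumptions \ref{A1} and \ref{A3}, we have $\max_{l\in\cL_n}|F_{T_l}(t)-F_{T_n}(t)|\to0$ at continuity points of $F_T$. By P\'olya's theorem this is uniform in $t$ if $F_T$ is continuous. So it suffices to show that $\max_{l\in\cL_n}R_{l,n}\to0$.

Condition \eqref{eq:W} implies $\max\cL_n=o(n)$. Hence \eqref{eq:delta} and \eqref{eq:master} give convergence in probability.

For (b), we use \eqref{eq:master} with $n=2^m$ and with $\cL$ the union of the sets $\cL_{n'}$, $2^{m-1}<n'\le2^m$. Then $\delta_{L,2^m}\le C\delta_m^*$, so the first term is summable in $m$ by \eqref{eq:S2}. Every $l\in\cL$ satisfies $n(l)\le2^m$. Since $n(l)/l\ge2$, the sum of the second terms is at most
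\[
C\sum_{l}\ \sum_{m:\ 2^m\ge n(l)}e^{-c\eps^22^m/l}\le\frac{C}{1-e^{-2c\eps^2}}\sum_le^{-c\eps^2n(l)/l},
\]
which is finite by \eqref{eq:S1}. The Borel--Cantelli lemma gives almost sure convergence.

\emph{Necessity of \eqref{eq:W} and \eqref{eq:S1}.} Take $G(x)=x$ and
\[
T_l(x_1,\dots,x_l)=l\min_{i\le l}U_l(x_i).
\]
By Lemma \ref{lem:digits}, Assumption \ref{A1} holds with a standard exponential limit. If one of the two conditions fails for some $\eps$, it fails for all smaller $\eps$, so we may assume $\eps\le1$. On the event
\[
B_{l,n}=\big\{U_l(\xi_i)>\eps/(2l)\text{ for all }i\le n\big\}
\]
we have $\hat F_{l,n}(\eps/2)=0$, whereas $F_{T_n}(\eps/2)\to1-e^{-\eps/2}>0$. For an array of independent uniform variables, the corresponding events with different $l$ are independent and have probabilities $(1-\eps/(2l))^n\ge e^{-\eps n/l}$.

Suppose that the sum in \eqref{eq:W} is at least $s>0$ along a subsequence. The terms with $l<\sqrt n$ contribute at most $\sqrt ne^{-\eps\sqrt n}=o(1)$. Lemma \ref{lem:digits} applies to the remaining $l$, and along the subsequence it gives
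\[
P\Big(\bigcup_{l\in\cL_n}B_{l,n}\Big)\ge1-e^{-s}-o(1).
\]
So weak consistency fails.

Suppose that the series in \eqref{eq:S1} diverges. Then it still diverges when restricted to those $l$ with $n(l)\le l^2$. By Lemma \ref{lem:digits}, the probability that $B_{l,n(l)}$ occurs for at least one such $l\ge m$ tends to $1$ as $m\to\infty$. Hence almost surely infinitely many of these events occur. Since $n(l)\ge 2l$, strong consistency fails.

\emph{Necessity of \eqref{eq:S2}.} We may assume that \eqref{eq:S1} holds. Then $n(l)/l\to\infty$, so $\max\cL_n=o(n)$ and $\delta_m^*\to0$. Suppose that the series in \eqref{eq:S2} diverges for some $\eps>0$. We use the statistic of Lemma \ref{lem:mean}.

Let $(l_m,n_m)$ attain the maximum in the definition of $\delta^*_m$, and write $\sigma_m$, $Z_m$, $R_m$ for the corresponding quantities. By Lemma \ref{lem:mean}(a), we can fix $\theta\in(0,\theta_0]$ such that $t_m=\theta/\sigma_m$ satisfies $t_m^2\le\eps/\delta_m^*$ for all $m$. The events $B_m=\{t_m\le Z_m\le t_m+1\}$ have probabilities $p_m\ge ce^{-t_m^2}$, so $\sum_mp_m=\infty$.

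The maximal correlation of two jointly normal variables is the absolute value of their correlation \cite{KR}. So Lemma \ref{lem:mean}(a) gives
\[
|P(B_m\cap B_k)-p_mp_k|\le C2^{-\beta|m-k|/4}\sqrt{p_mp_k}.
\]
Let $E_m=B_m\cap\{R_m\ge\theta/8\}$. By Lemma \ref{lem:mean}(c), $P(E_m)\ge p_m/2$ for large $m$. On the other hand,
\[
\sum_{m,k\le J}P(E_m\cap E_k)\le\sum_{m,k\le J}P(B_m\cap B_k)\le\Big(\sum_{m\le J}p_m\Big)^2+C\sum_{m\le J}p_m .
\]
The lemma of Kochen and Stone \cite{KS} yields
\[
P(E_m\text{ infinitely often})\ge\limsup_{J\to\infty}\frac{\big(\sum_{m\le J}P(E_m)\big)^2}{\sum_{m,k\le J}P(E_m\cap E_k)}\ge\frac14 .
\]
Since $F_{T_l}=\Phi$ for all $l$, strong consistency fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
Let $k_n=o(n/\log n)$. If $n(l)$ is finite, then $l\le k_{n(l)}\le n(l)$. Hence $n(l)/(l\log l)\to\infty$, which gives \eqref{eq:S1}. By \eqref{eq:delta} we have $\delta_m^*=O(m^{-\beta})$, which gives \eqref{eq:S2}. So strong consistency holds, and it implies weak consistency.

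Conversely, let $k_n\ge sn/\log n$ along a subsequence, for some $s>0$. Along this subsequence, the block lengths between $k_n/2$ and $k_n$ contribute at least $\frac12k_nn^{-2\eps/s}$ to the sum in \eqref{eq:W}. For $\eps<s/2$ this tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) By Lemma \ref{lem:tv} and \eqref{eq:geom}, the sum of $\E\Delta_{b,n}$ over all powers of two $b<2l_1$ is at most $C\sqrt{\delta_{l_1,n}}$. For $x\ge1$, we apply \eqref{eq:tails} to $Y_{l_j,n}$ with $q=x+2\log j$. With probability at least $1-2e^{-x}$,
\[
\max_jY_{l_j,n}\le C\sqrt{xl_1/n}+C\max_j\sqrt{l_j\log j/n}.
\]
The upper bound follows from \eqref{eq:split}, because $l_1/n\le K\delta_{l_1,n}$ and $R_{l,n}\le1$.

The lower bound $c\sqrt{\delta_{l_1,n}}$ is Lemma \ref{lem:mean}(b). Now fix $2\le j\le J$ and put $\theta_l=\min\{1,\sqrt{l\log j/n}\}$. It remains to prove the lower bound $c\theta_{l_j}$. Take $G(x)=x$ and $T_l=\min_{i\le l}U_{m+l}(x_i)$, and let $m\to\infty$. By Lemma \ref{lem:digits}, we may calculate as if all $U_{m+l}(\xi_i)$ were independent and uniform.

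Fix $l\in\{l_1,\dots,l_j\}$ and put $p=1/(2l)$. The variable $S=F_{T_l}(p)-\hat F_{l,n}(p)$ is a function of $n$ independent Bernoulli variables with parameter $p$. Let $P'$ be the law under which their parameter is $p'=(1-\theta_l)p$ instead. Under $P'$, the mean of $S$ is
\[
(1-p')^l-(1-p)^l\ge\theta_l\,pl(1-p)^{l-1}\ge\theta_l/4 .
\]
Its variance is at most $l/n\le2\theta_l^2$, because disjoint blocks are independent. So Cantelli's inequality gives $P'(S\ge\theta_l/8)\ge c$. Moreover,
\[
\E\Big(\frac{dP'}{dP}\Big)^2=\Big(1+\frac{p\theta_l^2}{1-p}\Big)^n\le e^{n\theta_l^2/l}\le j .
\]
By the Cauchy--Schwarz inequality, $P(S\ge\theta_l/8)\ge c/j$. These $j$ events are independent, and $\theta_l\ge\theta_{l_j}$. Hence $\max_{i\le j}R_{l_i,n}\ge\theta_{l_j}/8$ with probability at least $1-e^{-c}$.

(b) We use \eqref{eq:tails} with $n=2^m$, $m\ge2$. For each of the at most $m+1$ powers of two $b\le n$ we take $q=3\log m$, and for each $l\le n/2$ we take $q=2\log(ml)$. The exceptional probabilities add up to at most $(m+1)m^{-3}+2m^{-2}$, which is summable. By the Borel--Cantelli lemma, \eqref{eq:split} and \eqref{eq:delta}, almost surely for all large $m$ and all $l\le2^{m-1}$,
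\[
R^*_{l,2^m}\le C\Big(\sqrt{\delta_{l,2^m}\log m}+\sqrt{2^{-m}\,l\log l}\Big).
\]
This gives the claim for all $2^{m-1}<n\le2^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
By the last statement of Lemma \ref{lem:key}, the term $\Delta_{b(l),n}$ can be omitted from \eqref{eq:split}. So the first term on the right-hand side of \eqref{eq:master} disappears, and \eqref{eq:S2} was used only for this term. In the proofs of the upper bounds in Theorem \ref{thm:rate}, $\delta_{l,n}$ then enters only through the estimate $l/n\le K\delta_{l,n}$, which we simply do not apply.
\end{proof}

\appendix
\section{Spectral Densities with Further Singularities}\label{app}

Here we do not use Assumption \ref{A2}. Let $\rho_{k,l}$ be the maximal correlation between $(\xi_1,\dots,\xi_l)$ and $(\xi_{k+1},\dots,\xi_{k+l})$. Under the hypotheses of \cite[Theorem 1]{BW}, the estimates at the end of its proof show that $\sum_{k=0}^n\rho_{k,l_n}=O(n^{1-\alpha})$ for some $\alpha>0$. By the following proposition, the conclusion of that theorem therefore holds almost surely and uniformly over $j_n\le l\le l_n$, for any $j_n\to\infty$, with no additional hypothesis.

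\begin{Prop}
If $l_n\le n/2$ and $\sum_{k=0}^n\rho_{k,l_n}=o(n/\log n)$, then for all measurable $G$ and $T_l$ we have $\max_{l\le l_n}R_{l,n}\to0$ almost surely.
\end{Prop}

\begin{proof}
Put $p=2\sum_{k=0}^n\rho_{k,l_n}$. Fix $l\le l_n$, let $N=n-l+1$, and let $\xi^{(i)}$ denote the blocks of length $l$. For all $u_i\in\R^l$,
\[
\Var\Big(\sum_{i=1}^N\langle u_i,\xi^{(i)}\rangle\Big)\le p\sum_{i=1}^N\Var\langle u_i,\xi^{(i)}\rangle .
\]
By Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}, this inequality for jointly Gaussian vectors implies $\E\prod_ih_i(\xi^{(i)})\le\prod_i\|h_i(\xi^{(i)})\|_p$ for all measurable $h_i\ge0$. Together with Hoeffding's lemma we get, for every Borel set $B\subset\R^l$ and every $\lambda\in\R$,
\[
\E\exp\Big(\lambda\sum_{i=1}^N\big(1_B(\xi^{(i)})-P(\xi^{(1)}\in B)\big)\Big)\le e^{Np\lambda^2/8}.
\]
So the relative frequency of $B$ differs from its probability by more than $\eps$ with probability at most $2e^{-2\eps^2N/p}\le2e^{-\eps^2n/p}$. We apply this to the events $\{T_l\le t\}$ and $\{T_l<t\}$, where $t$ runs through the quantiles of $F_{T_l}$ at the multiples of $\eps\in(0,1)$. By monotonicity,
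\[
P\Big(\max_{l\le l_n}R_{l,n}>2\eps\Big)\le\frac{4n}\eps\,e^{-\eps^2n/p}.
\]
Since $p=o(n/\log n)$, this is summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
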